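# Predict-then-Optimize Margin Bounds with Logarithmic Dependence on the Decision Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Balghiti, Elmachtoub, Grigas, and Tewari bound the Smart Predict-then-Optimize (SPO) risk of a prediction model by its empirical margin loss plus a multiple of a multivariate Rademacher complexity. For common hypothesis classes, that complexity grows like $\sqrt d$ in the decision dimension $d$. We show that for polytopes it can be replaced, up to logarithms of the sample size, by a scalar Rademacher complexity times the largest Gaussian width of the edge directions at a single vertex. This turns $\sqrt d$ into $\sqrt{\log d}$ for every nondegenerate linear program, however many extreme points it has. Degenerate programs obey the same bound when the margin is measured by reduced costs. The result applies to arbitrary hypothesis classes and gives a fast rate when the empirical margin loss is small. For ridge-constrained linear models we obtain a bound with explicit constants and a matching lower bound. We also show that the factor $\sqrt d$ is essentially unavoidable for some polytopes and some strongly convex sets.

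## 1. Introduction

Consider a supplier who plans shipments each morning by solving a linear program. The day's freight costs are unknown, so the supplier forecasts them from features such as fuel prices and optimizes against the forecast. The natural measure of a forecast is the excess cost of the plan it produces, which is the SPO loss of Elmachtoub and Grigas (2022). The program may have far more variables than there are days of data. It therefore matters how the gap between in-sample and out-of-sample loss depends on the number $d$ of variables.

El Balghiti, Elmachtoub, Grigas, and Tewari (2023), henceforth EEGT, give two bounds on this gap. The first is combinatorial and grows with the logarithm of the number of extreme points, which is often of order $d$. The second, their Theorem 4, rewards predictions that keep a distance $\gamma$ from the cost vectors with several optimal solutions. For linear models of Frobenius norm at most $\beta$, unit-norm features, and $n$ samples, its complexity term scales as $(\beta/\gamma)\sqrt{d/n}$.

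We improve this margin theorem for polytopes. Let $\omega$ bound the loss, and let $\mathfrak r_n(\mathcal H)$ be the worst-case Rademacher complexity of one-dimensional projections of the hypothesis class $\mathcal H$. With the same empirical loss as EEGT, we obtain the complexity term
$$\tilde O\left(\frac{\omega\,\kappa\,\mathfrak r_n(\mathcal H)}{\gamma}\right),\qquad \kappa\le\min\left\{\sqrt d,\ \sqrt{2\log(2k)}\right\},$$
where $k$ is the largest number of edges at a vertex and $\tilde O$ hides only powers of $\log n$ (Theorem 1). A nondegenerate linear program has $k\le d$, and a degenerate one can be treated through its bases (Corollary 1). For ridge models, group-lasso models, and two-layer networks, $\mathfrak r_n$ is bounded independently of $d$. For ridge models with a hard margin, we obtain the explicit term $3\omega(\kappa+3)\beta/(\gamma\sqrt n)$ (Theorem 2), which is optimal up to a constant (Theorem 3).

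The difficulty is that the relevant vertex depends on the model being tested. A union bound over all vertices would lose the entire improvement. We instead locate the vertex gradually. At a coarse scale there are many candidates, but they need only be tested crudely. At a fine scale the tests must be accurate, but few candidates remain. The two effects cancel at every scale.

### 1.1. Relation to Previous Work

Hu et al. (2022) removed a factor $\sqrt{\log n}$ from the combinatorial bound of EEGT, and Ye et al. (2026) applied that bound within a decision-sufficient subspace. Huang and Gupta (2024) and Tan et al. (2026) analyze Lipschitz replacements for the SPO loss. Aubin-Frankowski et al. (2024) study perturbed policies through the probability that a perturbation leaves a normal cone. Zhang et al. (2026) use reduced-cost margins to measure the influence of training data.

The closest statistical results are margin bounds for multiclass and structured prediction (McAllester 2007, Lei et al. 2019, Mustafa et al. 2021). Applied to a general polytope, their union-bound and covering arguments pay for the logarithm of the total number of vertices or edge directions. That already gives logarithmic dependence on $d$ for a simplex. For a cube with generically perturbed facets, however, both totals are exponential, although $k=d$. Our contribution is to replace these global counts by a quantity measured at one vertex at a time.

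Several tools are borrowed. Passing from Rademacher complexity to covering numbers through shattering follows Srebro et al. (2010) and Foster and Rakhlin (2019). Lemma 5 is a version of Theorem 4.4 of Rudelson and Vershynin (2006), proved by their method. Lemma 1 uses the Gaussian shift from the standard proof of the dual Sudakov inequality (Ledoux and Talagrand 1991). Reducing many labels to a short list is an idea of Brukhim et al. (2022).

Theorem 2 combines Gaussian randomization (Langford and Shawe-Taylor 2002), pairs of independent draws (Lacasse et al. 2006), and relative-entropy bounds on Rademacher averages (Kakade et al. 2008). The lower bounds adapt encodings of Daniely and Shalev-Shwartz (2014) and Magen and Shamir (2023).

## 2. Predict-then-Optimize Framework

The feasible region $S\subset\mathbb R^d$ is compact, convex, and not a single point. Fix any oracle $w^*(y)\in\arg\min_{w\in S}y^Tw$. The SPO loss of a prediction $y$ under the realized cost $c$ is
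$$\ell(y,c):=c^Tw^*(y)-c^Tw^*(c).$$
It lies between $0$ and $\omega(c):=\max_{w\in S}c^Tw-\min_{w\in S}c^Tw$.

The data $(x_1,c_1),\dots,(x_n,c_n)$ are i.i.d. on $\mathcal X\times\mathcal C\subseteq\mathbb R^p\times\mathbb R^d$, and $\omega:=\sup_{c\in\mathcal C}\omega(c)\in(0,\infty)$. The class $\mathcal H$ consists of functions $f:\mathcal X\to\mathbb R^d$, and the risk of $f$ is $R(f):=\mathbb E\,\ell(f(x),c)$.

The *distance to degeneracy* $\nu_S(y)$ is the Euclidean distance from $y$ to the cost vectors with more than one minimizer over $S$. Given a margin function $\nu$, such as $\nu_S$, define
$$\bar\ell^\gamma(y,c):=\begin{cases}\ell(y,c)&\text{if }\nu(y)\ge\gamma,\\ \omega(c)&\text{otherwise,}\end{cases}\qquad \ell^\gamma(y,c):=\frac1\gamma\int_0^\gamma\bar\ell^{\,s}(y,c)\,ds.$$
The first is the hard-margin loss. When $\nu=\nu_S$, the second is exactly the $\gamma$-margin SPO loss of EEGT. Their sample averages are denoted by $\bar R^\gamma(f)$ and $\hat R^\gamma(f)$, respectively. We also write
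$$\Gamma(\gamma):=\mathbb E\sup_{f\in\mathcal H}\big[R(f)-\bar R^\gamma(f)\big].$$

### 2.1. Other Notation

Vector norms are Euclidean, and $\rho_2(A):=\sup_{a\in A}\|a\|$. The vector $\xi$ is standard Gaussian in $\mathbb R^d$, and the $\sigma_i$ are independent uniform signs. The letters $C,C_0,C_1,\dots$ denote absolute constants, and
$$L:=\lceil\log_2(8n)\rceil\ge3.$$
Suprema are assumed to be measurable.

Besides symmetrization, scalar contraction, Massart's lemma, and McDiarmid's inequality, we use three classical facts.

- *Khintchine's inequality:* $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$.
- *Gaussian concentration:* if $F$ is 1-Lipschitz and $s>0$, then $\mathbb P(F(\xi)\ge\mathbb EF(\xi)+s)\le e^{-s^2/2}$.
- *Sudakov's inequality:* if $\mathbb E\sup_{u\in U}u^T\xi\le W$, then $U$ contains an $\alpha$-net of size at most $\exp(CW^2/\alpha^2)$ for each $\alpha>0$.

### 2.2. Rademacher Complexity and Generalization Bounds

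The multivariate Rademacher complexity is $\mathfrak R^n(\mathcal H):=\mathbb E\sup_f\frac1n\sum_i\boldsymbol\sigma_i^Tf(x_i)$, where the $\boldsymbol\sigma_i$ are independent and uniform on $\{\pm1\}^d$. Theorem 4 of EEGT states that, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies
$$R(f)\le\hat R^\gamma(f)+\frac{2\sqrt2}{\gamma}\left(\frac{\rho_2(\mathcal C)}{\mu}+\omega\right)\mathfrak R^n(\mathcal H)+\omega\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{1}$$
Here $\nu=\nu_S$, and $\mu$ is their strength parameter. They show that one may take $\mu=2/\operatorname{diam}(S)$ for a polytope, and the strong convexity constant for a strongly convex set.

Our bounds use only one direction per observation.

**Definition 1 (Directional Rademacher Complexity).**
$$\mathfrak r_n=\mathfrak r_n(\mathcal H):=\sup_{x_i\in\mathcal X,\ \|u_i\|\le1}\ \mathbb E_\sigma\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\,u_i^Tf(x_i).$$

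We assume that $\mathfrak r_n$ is finite. Unlike $\mathfrak R^n$, it is a worst case over the features. By the vector contraction inequality of Maurer (2016), it is at most $\sqrt2$ times the worst-case multivariate complexity. Section 4.2 shows that it can be smaller by a factor of order $\sqrt d$.

## 3. Margin-based Generalization Bounds for Polytopes

Throughout Sections 3 and 4, $S$ is a polytope.

### 3.1. Cells and Local Width

**Definition 2 (Cell System).** A cell system is a finite family $(E_v,w_v)_{v\in V}$, where $E_v$ is a nonempty finite set of unit vectors and $w_v\in S$. With
$$m_v(y):=\min_{u\in E_v}u^Ty,\qquad\mathcal K_v:=\{y:m_v(y)>0\},$$
we require that the cells $\mathcal K_v$ be pairwise disjoint and that $w^*=w_v$ on $\mathcal K_v$. The *margin* and the *local width* of the system are
$$\nu(y):=\max\Big\{0,\max_vm_v(y)\Big\},\qquad\kappa:=\max\Big\{1,\ \max_v\mathbb E\max_{u\in E_v}|u^T\xi|\Big\}.$$

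If every $E_v$ has at most $k$ elements, the Gaussian maximal inequality gives $\kappa\le\sqrt{2\log(2k)}$. Since $\mathbb E\|\xi\|\le\sqrt d$, we also have $\kappa\le\sqrt d$.

The basic example is the *vertex system*. Here $V$ is the set of extreme points, $w_v=v$, and $E_v$ consists of the unit directions of the edges leaving $v$. These directions generate the cone of feasible directions at $v$, so $y\in\mathcal K_v$ exactly when $v$ is the unique minimizer. For such $y$, the distance to the complement of $\mathcal K_v$ is $m_v(y)$. It is attained at a boundary point, which belongs to no cell because the cells are open and disjoint. Hence $\nu=\nu_S$ for the vertex system.

Fix a cell system and $t>0$, and put $A_v:=\{y:m_v(y)\ge t\}$. The first lemma shows that few of these sets come close to any one point.

**Lemma 1.** *For every $y\in\mathbb R^d$ and $\eta>0$, at most $4\exp(4\kappa^2\eta^2/t^2)$ indices $v$ satisfy $\operatorname{dist}(y,A_v)\le\eta$.*

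*Proof.* Let $a\in A_v$ satisfy $\|a-y\|\le\eta$, and put $\zeta=t/(2\kappa)$. By Markov's inequality, $\max_{u\in E_v}|u^T\xi|<2\kappa$ with probability at least $1/2$. On that event, $a+\zeta\xi\in\mathcal K_v$.

The likelihood ratio of $N(a,\zeta^2I)$ to $N(y,\zeta^2I)$ has second moment $\exp(\|a-y\|^2/\zeta^2)$ under the latter law. The Cauchy–Schwarz inequality therefore gives
$$\tfrac14\le\mathbb P(a+\zeta\xi\in\mathcal K_v)^2\le e^{\eta^2/\zeta^2}\,\mathbb P(y+\zeta\xi\in\mathcal K_v).$$
The last probabilities sum to at most one over $v$. ∎

The second lemma certifies closeness to $A_v$ by linear tests. Define
$$U_v(\eta):=\big\{u\in(\eta/t)\operatorname{conv}(E_v\cup\{0\}):\|u\|\le1\big\}.$$
This set contains $0$ and satisfies
$$\mathbb E\sup_{u\in U_v(\eta)}u^T\xi\le\kappa\eta/t.\tag{2}$$

**Lemma 2.** *If $m_v(y)\ge2t$ and $u^T(y-y')\le\eta$ for all $u\in U_v(\eta)$, then $\operatorname{dist}(y',A_v)\le\eta$.*

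*Proof.* For $a\in\operatorname{conv}E_v$, let $\theta=\max\{\|a\|,t/\eta\}$. Then $a/\theta\in U_v(\eta)$, so
$$a^Ty'\ge a^Ty-\theta\eta\ge2t-(\eta\|a\|+t).$$
By the minimax theorem,
$$\max_{\|z\|\le\eta}m_v(y'+z)=\min_{a\in\operatorname{conv}E_v}\big(a^Ty'+\eta\|a\|\big)\ge t.\qquad∎$$

### 3.2. Connecting to Directional Rademacher Complexity

The next lemma gives the cost of carrying out such tests. It is proved in Appendix A.

**Lemma 3.** *(a) For all $f,g\in\mathcal H$ and $x\in\mathcal X$, we have $\|f(x)-g(x)\|\le3\sqrt n\,\mathfrak r_n$.*

*(b) There is an absolute constant $C_1$ with the following property. Let $W\ge1$. Consider at most $8ne^{16W^2}$ pairs $(x_j,U_j)$, where $x_j\in\mathcal X$, the set $U_j$ is a subset of the unit ball containing $0$, and $\mathbb E\sup_{u\in U_j}u^T\xi\le W$. If $\eta>0$ and $\eta\ge C_1L^2W\mathfrak r_n$, then $\mathcal H$ has a partition into at most*
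$$\exp\big(C_1L^5\,n\,\mathfrak r_n^2\,W^2/\eta^2\big)$$
*parts such that $|u^T(f(x_j)-g(x_j))|\le\eta$ for all $j$, all $u\in U_j$, and all $f,g$ in a common part.*

This cost depends on $W$ and $\eta$ only through their ratio. By (2), that ratio can be taken to be $\kappa/t$ at every scale, which yields our central estimate.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$\varepsilon:=C_0L^3\,\kappa\,\mathfrak r_n/\gamma\tag{3}$$
*is at most $1$. For any $x_1,\dots,x_{2n}\in\mathcal X$, there is a set $\mathcal N\subseteq\mathcal H$ with $\log|\mathcal N|\le n\varepsilon^2/2$ such that every $f\in\mathcal H$ has some $g\in\mathcal N$ satisfying*
$$\ell(f(x_i),c)\le\bar\ell^{\gamma/2}(g(x_i),c)\le\bar\ell^\gamma(f(x_i),c)\qquad\text{for all }i\text{ and }c.\tag{4}$$

*Proof.* Set $t=\gamma/4$. Call $\mathcal G\subseteq\mathcal H$ *$\eta$-coherent* if, for all $f,g\in\mathcal G$ and all $(i,v)$ with $m_v(f(x_i))\ge2t$,
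$$|u^T(f(x_i)-g(x_i))|\le\eta\qquad\text{for every }u\in U_v(\eta).$$
For large $C_0$ we have $2^Lt\ge2n\gamma\ge3\sqrt n\,\mathfrak r_n$. By Lemma 3(a), $\mathcal H$ itself is $2^Lt$-coherent.

Let $\eta\ge t$, and let $\mathcal G$ be nonempty and $2\eta$-coherent. We split it into $\eta$-coherent parts. Put $W=\kappa\eta/t\ge1$, fix $g_0\in\mathcal G$, and form the lists
$$V_i:=\{v:\operatorname{dist}(g_0(x_i),A_v)\le2\eta\}.$$
If some $f\in\mathcal G$ has $m_v(f(x_i))\ge2t$, then $v\in V_i$ by Lemma 2 at scale $2\eta$. Lemma 1 gives $|V_i|\le4e^{16W^2}$.

Apply Lemma 3(b) to the at most $8ne^{16W^2}$ pairs $(x_i,U_v(\eta))$ with $v\in V_i$. The width condition is (2). The condition on $\eta$ holds for large $C_0$, because $\eta/W=\gamma/(4\kappa)\ge C_0L^3\mathfrak r_n/4$. Intersecting the resulting partition with $\mathcal G$ gives at most
$$\exp\big(16C_1L^5n\,\mathfrak r_n^2\kappa^2/\gamma^2\big)$$
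parts. Each is $\eta$-coherent, since the lists contain every relevant $v$.

After $L$ rounds, $\mathcal H$ is partitioned into $t$-coherent parts. The logarithm of their number is at most $16C_1n\varepsilon^2/C_0^2\le n\varepsilon^2/2$. Let $\mathcal N$ contain one member of each part.

Let $g$ represent the part containing $f$, and note that $E_v\subseteq U_v(t)$. If $m_v(g(x_i))\ge\gamma/2$ for some $v$, coherence gives $m_v(f(x_i))\ge\gamma/4$, so both predictions produce $w_v$. Otherwise the middle term of (4) is $\omega(c)$. This proves the first inequality.

If $m_v(f(x_i))\ge\gamma$ for some $v$, coherence gives $m_v(g(x_i))\ge3\gamma/4$, so the last two terms of (4) agree. Otherwise the last term is $\omega(c)$. This proves the second inequality. ∎

### 3.3. Generalization Bounds for Arbitrary Classes

**Theorem 1.** *Let $S$ be a polytope with a cell system of margin $\nu$ and local width $\kappa$. Let $\mathcal H$ be any hypothesis class, fix $\gamma>0$, and define $\varepsilon$ by (3). For every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal H$.*

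*(a) With the hard-margin loss,*
$$R(f)\le\bar R^\gamma(f)+\omega\varepsilon+\omega\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*(b) With the $\gamma$-margin SPO loss,*
$$R(f)\le\hat R^\gamma(f)+\omega\left(\varepsilon\log n+\frac1n\right)+\omega\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*(c) For any fixed $\lambda\in(0,1]$,*
$$R(f)\le(1+2\lambda)\bar R^\gamma(f)+\frac\omega\lambda\left(\varepsilon^2+\frac{2\log(1/\delta)}{n}\right).$$

*Proof.* Rescale the costs so that $\omega=1$. We first prove (c) and the inequality
$$\Gamma(\gamma)\le\omega\varepsilon.\tag{5}$$
Both are trivial if $\varepsilon>1$, so assume $\varepsilon\le1$.

Draw an independent second sample $(x_i',c_i')$, and apply Proposition 1 to the $2n$ features. For $g\in\mathcal N$, let $h_i(g)$ and $h_i'(g)$ be the values of $\bar\ell^{\gamma/2}(g(x),c)$ at the $i$th points of the two samples. Exchanging these two points according to an independent sign $\sigma_i$ preserves the joint law. Jensen's inequality, (4), and Massart's lemma give
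$$\Gamma(\gamma)\le\mathbb E\max_{g\in\mathcal N}\frac1n\sum_i\sigma_i\big(h_i'(g)-h_i(g)\big)\le\mathbb E\sqrt{\frac{2\log|\mathcal N|}{n}}\le\varepsilon.$$

*Part (c).* Put $\lambda_\pm=\lambda\pm\lambda^2/2$ and $Z=n\sup_f[\lambda_-R(f)-\lambda_+\bar R^\gamma(f)]$. Jensen's inequality, (4), and the same exchanges give
$$\mathbb Ee^Z\le\mathbb E\sum_{g\in\mathcal N}\prod_{i=1}^n\cosh\big(\lambda(h_i'(g)-h_i(g))\big)\,e^{-\lambda^2(h_i(g)+h_i'(g))/2}.$$
Each factor is at most one, since $\cosh s\le e^{s^2/2}$ and $(h'-h)^2\le h+h'$ on $[0,1]^2$. Thus $Z\le n\varepsilon^2/2+\log(1/\delta)$ with probability at least $1-\delta$. Divide by $n\lambda_-$, and use $\lambda_-\ge\lambda/2$ and $\lambda_+/\lambda_-\le1+2\lambda$.

*Parts (a) and (b).* Part (a) follows from (5) and McDiarmid's inequality. Applying (5) at margin $s$ gives $\Gamma(s)\le\min\{1,\varepsilon\gamma/s\}$. Therefore
$$\mathbb E\sup_f\big[R(f)-\hat R^\gamma(f)\big]\le\frac1\gamma\int_0^\gamma\Gamma(s)\,ds\le\frac1n+\varepsilon\log n,$$
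where we split the integral at $\gamma/n$. McDiarmid's inequality now gives (b). ∎

For the vertex system, part (b) has the same empirical and confidence terms as (1). Part (c) gives a rate $\tilde O(1/n)$ when $\mathfrak r_n=O(n^{-1/2})$ and the empirical hard-margin loss vanishes.

### 3.4. A Sharp Bound for Ridge-Constrained Linear Classes

Let $\mathcal H_\beta:=\{x\mapsto Bx:\|B\|_F\le\beta\}$. For this class, a different argument removes the factor $L^3$.

**Theorem 2.** *For $\mathcal H=\mathcal H_\beta$, inequality (5) and parts (a) and (b) of Theorem 1 hold with*
$$\varepsilon=\frac{3(\kappa+3)\,\beta\,\rho_2(\mathcal X)}{\gamma\sqrt n}.$$

*Proof.* As before, it suffices to prove (5) for every $\gamma$. By scaling, assume $\rho_2(\mathcal X)=1$. Let $\zeta=\gamma/(\kappa+3)$, and let $G,G'$ be independent $d\times p$ matrices of independent standard Gaussians. Write $\ell_v(c)=c^Tw_v-c^Tw^*(c)$, and define
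$$q_v:=\mathbb P\big((B+\zeta G)x\in\mathcal K_v\big),\qquad\pi_\tau(B;x,c):=\sum_{v:\,\ell_v(c)\le\tau}q_v^2.$$
Thus $\pi_\tau$ is the probability that two independent perturbations land in the same cell, and that this cell has loss at most $\tau$.

If $Bx\notin\mathcal K_v$, then $u^TBx\le0$ for some $u\in E_v$, so $q_v\le1/2$ by symmetry. Since $\sum_vq_v\le1$,
$$\ell(Bx,c)>\tau\ \Longrightarrow\ \pi_\tau\le1/2.\tag{6}$$
If $m_v(Bx)\ge\gamma$, then, because $Gx$ has the law of $\|x\|\xi$, Gaussian concentration gives
$$1-q_v\le\mathbb P\Big(\max_{u\in E_v}|u^T\xi|\ge\kappa+3\Big)\le e^{-9/2}.$$
Consequently,
$$\nu(Bx)\ge\gamma\ \text{ and }\ \ell(Bx,c)\le\tau\ \Longrightarrow\ \pi_\tau\ge39/40.\tag{7}$$

Let $\phi$ equal $1$ below $1/2$, equal $0$ above $39/40$, and be affine in between. Its Lipschitz constant is $40/19$. By (6) and (7),
$$\ell(Bx,c)\le\int_0^{\omega(c)}\phi\big(\pi_\tau(B;x,c)\big)\,d\tau\le\bar\ell^\gamma(Bx,c).\tag{8}$$

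Fix $\tau$ and the sample. Let $Q_B$ be the law of $(B+\zeta G,B+\zeta G')$, so that $\mathrm{KL}(Q_B\|Q_0)\le\beta^2/\zeta^2$. We have $\pi_\tau(B;x_i,c_i)=\mathbb E_{Q_B}I_i$, where $I_i$ is an indicator function of a pair of matrices and does not depend on $B$. Apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ with $F=\lambda\sum_i\sigma_i(I_i-\tfrac12)$, and then Jensen's inequality in $\sigma$. This gives
$$\mathbb E_\sigma\sup_B\frac1n\sum_i\sigma_i\pi_\tau(B;x_i,c_i)\le\inf_{\lambda>0}\left(\frac{\beta^2}{\zeta^2\lambda n}+\frac\lambda8\right)=\frac{\beta}{\zeta\sqrt{2n}}.$$

Finally, symmetrize the middle term of (8), move the supremum inside the integral over $\tau\in[0,\omega]$, and apply scalar contraction to the maps $\mathbf 1\{\tau<\omega(c_i)\}\phi(\cdot)$. We obtain
$$\Gamma(\gamma)\le2\omega\cdot\frac{40}{19}\cdot\frac{\beta}{\zeta\sqrt{2n}}\le\frac{3\omega(\kappa+3)\beta}{\gamma\sqrt n}.\qquad∎$$

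For comparison, EEGT use $\mathfrak R^n(\mathcal H_\beta)\le\beta\rho_2(\mathcal X)\sqrt{d/n}$. Since $\omega\le\rho_2(\mathcal C)\operatorname{diam}(S)$, their resulting complexity term is at least $3\omega\sqrt{2d}\,\beta\rho_2(\mathcal X)/(\gamma\sqrt n)$. In the hard-margin form of the bound, Theorem 2 replaces $\sqrt{2d}$ by $\kappa+3$.

## 4. Applications to Linear Programs and Hypothesis Classes

### 4.1. Linear Programs

A polytope is *simple* if the number of edges at each vertex equals its dimension. The feasible region of a bounded, primal nondegenerate linear program is simple.

**Corollary 1.** *Theorems 1 and 2 hold with $\kappa\le\sqrt{2\log(2d)}$ in each of the following cases.*

*(a) $S$ is simple and $\nu=\nu_S$.*

*(b) $S=\{w:Aw=b,\ w\ge0\}$ is any polytope in standard form, with $A$ of full row rank, and*
$$\nu(y)=\min_{j\notin J}\frac{y_j-y_J^TA_J^{-1}A_j}{\sqrt{1+\|A_J^{-1}A_j\|^2}}.$$
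*Here $J$ is an optimal basis for $y$ after a fixed, sufficiently small perturbation of $b$ that makes the program feasible and nondegenerate.*

*Proof.* In (a), the vertex system has $|E_v|\le d$.

For (b), let $b'$ be the perturbed right-hand side; for example, take $b'=b+Az$ with $z>0$ small and generic. Infeasibility of a basis is an open condition, so every basis feasible for $b'$ is feasible for $b$. For each such basis $J$ and each $j\notin J$, form the vector with $j$th entry $1$, basic entries $-A_J^{-1}A_j$, and all other entries $0$. Let $E_J$ consist of these vectors, normalized.

On $\mathcal K_J$ all nonbasic reduced costs are positive. The basic solution of $J$ is therefore the unique optimum, for either right-hand side. Distinct feasible bases give distinct vertices for $b'$, so the cells are disjoint. We obtain a cell system for $S$ with $|E_J|\le d$, whose margin is the displayed expression. ∎

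The margin in (b) requires one linear program solve and no list of extreme points. The perturbation only defines the margin; the decisions and the risk are those of the original problem. At a degenerate vertex, this margin can be smaller than $\nu_S$.

**Example 1 (Shortest Path).** In an acyclic network with $d$ arcs, bases are spanning trees. The margin in (b) is the minimum, over non-tree arcs, of the reduced cost divided by the square root of the number of arcs in the fundamental cycle.

### 4.2. Hypothesis Classes

**Example 2 (Ridge).** If $\|x\|\le1$ on $\mathcal X$, then
$$\mathfrak r_n(\mathcal H_\beta)=\frac\beta n\sup_{x_i,u_i}\mathbb E\Big\|\sum_i\sigma_iu_ix_i^T\Big\|_F\le\frac\beta{\sqrt n}.$$

**Example 3 (Group Lasso).** Suppose that the column norms of $B$ sum to at most $\beta$, and that $\|x\|_\infty\le1$. Each variable $\|\sum_i\sigma_ix_{ij}u_i\|$ has mean at most $\sqrt n$ and changes by at most $2$ when one sign changes. The sub-Gaussian maximal inequality over $j$ gives $\mathfrak r_n\le\beta(1+\sqrt{2\log p})/\sqrt n$.

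**Example 4 (Two-Layer Networks).** Let $f(x)=\sum_ja_j\max\{0,b_j^Tx\}$ with $\sum_j\|a_j\|\|b_j\|\le\beta$, and let $\|x\|\le1$. By convexity, it suffices to treat one unit with $\|a\|,\|b\|\le1$ and multiply by $\beta$. The factors $P=u^Ta$ and $Q=\max\{0,b^Tx\}$ are bounded by $1$ in absolute value, and each has Rademacher complexity at most $1/\sqrt n$. Contraction applied to $PQ=(P+Q)^2/4-(P-Q)^2/4$ gives $\mathfrak r_n\le4\beta/\sqrt n$.

In all three examples, the predictions at $x=e_1$ fill the ball of radius $\beta$. Hence $\mathfrak R^n(\mathcal H)\ge\beta\sqrt{d/(2n)}$ even when every feature equals $e_1$. With the other parameters fixed, (1) then needs a sample size linear in $d$, while the sample size required by Corollary 1 is polylogarithmic in $d$.

## 5. Lower Bounds

The last theorem shows that the dependence on $\kappa$ is sharp, and that some restriction on the feasible region is necessary. Its proof is in Appendix B.

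**Theorem 3.** *Take $\nu=\nu_S$ and $\mathcal H=\mathcal H_\beta$, and let $s\ge2$ be an integer.*

*(a) Let $\beta\ge3\gamma$. There are a polytope with $\kappa\le\sqrt{3s}$ and a distribution with $\omega=\rho_2(\mathcal X)=1$ such that, for all $n$,*
$$\Gamma(\gamma)\ge\frac1{17}\min\left\{1,\frac{\beta\sqrt s}{\gamma\sqrt n}\right\}.$$
*The polytope can be chosen to be a simplex in $\mathbb R^{2^s+s}$. Alternatively, it can be chosen in $\mathbb R^{13s}$.*

*(b) Let $p=\lceil16\log s\rceil$, $d=12sp+1$, and $\beta=\gamma\sqrt p$. There are a $\frac12$-strongly convex set $S\subset\mathbb R^d$ and a distribution with $\rho_2(\mathcal X)=\rho_2(\mathcal C)=1$ and $\omega\le4$ such that, for all $n$,*
$$\Gamma(\gamma)\ge\frac1C\min\left\{1,\frac{\beta\sqrt d}{\gamma\sqrt n\,\log d}\right\}.$$

Thus $\sqrt{\log d}$ is optimal among simple polytopes. With the margin $\nu_S$, the factor $\sqrt d$ is necessary among all polytopes. It is also necessary, up to a logarithm, among strongly convex sets. Since $\hat R^\gamma\le\bar R^\gamma$, these lower bounds apply to the loss used in (1) as well.

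## 6. Conclusions and Future Directions

For polytopes, margin-based generalization is controlled by the width of the edge directions at one vertex at a time, and by one-dimensional projections of the hypothesis class. We do not know how many of the logarithms in Theorem 1 are needed for general classes. It also remains open whether degenerate network flow polytopes admit logarithmic dependence on $d$ with the margin $\nu_S$ itself, in place of the reduced-cost margin.

## Appendix A. Proofs for Section 3

Put $r=\sqrt n\,\mathfrak r_n$. A *test* is a pair $z=(x,u)$ with $x\in\mathcal X$ and $\|u\|\le1$, and we write $f(z)=u^Tf(x)$. A class *shatters* the tests $z_1,\dots,z_D$ with gap $h$ at levels $\theta_1,\dots,\theta_D$ if it realizes all $2^D$ ways of requiring, for each $j$, either $f(z_j)\le\theta_j$ or $f(z_j)\ge\theta_j+h$.

### A.1. Two Auxiliary Lemmas

**Lemma 4.** *Suppose that $\mathcal H$ shatters $D\ge1$ tests with gap $h>0$. Then $h\le3r$. If also $h>2\mathfrak r_n$, then $D\le16r^2/h^2$.*

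*Proof.* In Definition 1, use $D'\le D$ of the tests $q$ times each, where $qD'\le n$, and fill the remaining positions with $u=0$. Choosing $f$ according to the signs of the $D'$ block sums gives
$$n\mathfrak r_n\ge\tfrac h2D'\,\mathbb E|\sigma_1+\dots+\sigma_q|.$$
With $D'=1$ and $q=n$, Khintchine's inequality gives $h\le2\sqrt2\,r$.

If $D\ge n$, the choice $D'=n$, $q=1$ gives $h\le2\mathfrak r_n$. Otherwise take $D'=D$ and $q=\lfloor n/D\rfloor\ge n/(2D)$, which gives $n\mathfrak r_n\ge\frac h4\sqrt{nD}$. ∎

**Lemma 5.** *Let $Z$ be a set of $M$ tests, with $1\le M\le8ne^n$. Let $\alpha>0$ satisfy $\alpha\ge10L\mathfrak r_n$. Then $\mathcal H$ has a partition into at most $\exp\big(800L^2r^2\alpha^{-2}\log(3Mn)\big)$ parts, on each of which every test in $Z$ varies by at most $\alpha$.*

*Proof.* Put $h=\alpha/(4L+2)$, so that $h>2\mathfrak r_n$. Call a nonempty finite set $\mathcal A\subseteq\mathcal H$ *separated* if any two of its members differ by more than $\alpha/2=(2L+1)h$ on some test in $Z$. Let $N(\mathcal A)$ count the pairs $(I,\theta)$, with $I\subseteq Z$ and $\theta\in(h\mathbb Z)^I$, that $\mathcal A$ shatters with gap $h$. The empty pair is included.

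We prove by induction that $N(\mathcal A)\ge\sqrt{|\mathcal A|}$ for separated $\mathcal A$. This is clear for singletons, so let $|\mathcal A|\ge2$.

*Step 1: finding a split.* We claim that, for some $z\in Z$ and $\theta\in h\mathbb Z$, the sets
$$\mathcal A^-=\{f\in\mathcal A:f(z)\le\theta\},\qquad\mathcal A^+=\{f\in\mathcal A:f(z)\ge\theta+h\}$$
are nonempty and satisfy $\sqrt{|\mathcal A^-|}+\sqrt{|\mathcal A^+|}\ge\sqrt{|\mathcal A|}$.

Suppose not, and draw $f$ uniformly from $\mathcal A$. Fix $z$, and let $\theta_0$ be the least point of $h\mathbb Z$ with $\mathbb P(f(z)\le\theta_0)\ge1/2$. Put $p_j=\mathbb P(f(z)>\theta_0+jh)$, so that $p_0\le1/2$. Failure of the claim at $\theta_0+jh$ implies that either $p_{j+1}=0$ or
$$\sqrt{p_{j+1}}<1-\sqrt{1-p_j}\le p_j.$$
Hence $p_L\le2^{-2^L}\le2^{-8n}\le1/(8M)$. The same argument applies to the lower tails $\mathbb P(f(z)<\theta_0-(j+1)h)$.

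For each $z$, then, $f(z)$ lies in a fixed interval of length $(2L+1)h$ with probability at least $1-1/(4M)$. At least three quarters of $\mathcal A$, and hence at least two members, satisfy all $M$ of these conditions. This contradicts separation.

*Step 2: the induction.* Every pair shattered by $\mathcal A^-$ or $\mathcal A^+$ is shattered by $\mathcal A$. A pair shattered by both cannot involve $z$, since its level at $z$ would be both below and above $\theta$. Adjoining $z$ with level $\theta$ to such a pair gives a new pair, which is shattered by $\mathcal A$ but by neither subset. Therefore
$$N(\mathcal A)\ge N(\mathcal A^-)+N(\mathcal A^+)\ge\sqrt{|\mathcal A|}.$$

*Step 3: counting.* By Lemma 4, a shattered set has at most $D=\lfloor16r^2/h^2\rfloor$ tests. The same lemma shows that each test varies by at most $3r$ over $\mathcal H$, so it has at most $3r/h\le\frac32\sqrt n$ possible levels. Thus
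$$N(\mathcal A)\le\sum_{j=0}^D\big(\tfrac32M\sqrt n\big)^j\le(3Mn)^D.$$
Since $4L+2\le5L$, it follows that $\log|\mathcal A|\le800L^2r^2\alpha^{-2}\log(3Mn)$.

Take a separated set of maximum size. Assign each $f\in\mathcal H$ to a member that is within $\alpha/2$ of $f$ on all tests. This gives the partition. ∎

### A.2. Proof of Lemma 3

If $f(x)\ne g(x)$, the test at $x$ in the direction $f(x)-g(x)$ is shattered with gap $\|f(x)-g(x)\|$. Part (a) follows from Lemma 4.

For (b), one part suffices if $\eta\ge3r$ or if there are no pairs. Otherwise, let $l_0$ be the least integer with $2^{l_0}\ge6r/\eta$. The hypothesis on $\eta$ gives
$$2^{l_0}W<\frac{12rW}{\eta}\le\frac{12\sqrt n}{C_1L^2}.\tag{9}$$
In particular, $l_0\le L$ for large $C_1$.

Let $T_{j,0}=\{0\}$. For $1\le l\le l_0$, Sudakov's inequality provides a $2^{-l}$-net $T_{j,l}\subseteq U_j$ with $\log|T_{j,l}|\le C4^lW^2$. Let $Z_l$ consist of all tests
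$$\big(x_j,\ 2^l(u-u')/3\big),\qquad u\in T_{j,l},\quad u'\in T_{j,l-1},\quad\|u-u'\|\le3\cdot2^{-l}.$$
Then $|Z_l|\le8n\exp(C_24^lW^2)$, where $C_2$ does not depend on $C_1$. By (9), this is at most $8ne^n$ for large $C_1$.

Set $\alpha_l=2^l\eta/(6L)$, which is at least $10L\mathfrak r_n$ when $C_1\ge30$. Apply Lemma 5 to each $Z_l$ with accuracy $\alpha_l$, and take the common refinement of the partitions. The logarithm of the number of parts is at most
$$\sum_{l=1}^{l_0}\frac{800\cdot36\,L^4r^2}{4^l\eta^2}\Big(\log(24n^2)+C_24^lW^2\Big)\le\frac{C_1L^5r^2W^2}{\eta^2}$$
for large $C_1$, because $\log(24n^2)\le2L$ and $W\ge1$.

Let $f,g$ lie in one part, and let $u\in U_j$. Choose $u_l\in T_{j,l}$ with $\|u-u_l\|\le2^{-l}$, so that $u_0=0$ and $\|u_l-u_{l-1}\|\le3\cdot2^{-l}$. Write $u=\sum_{l=1}^{l_0}(u_l-u_{l-1})+(u-u_{l_0})$, and use part (a) for the last term. Then
$$|u^T(f(x_j)-g(x_j))|\le\sum_{l=1}^{l_0}3\cdot2^{-l}\alpha_l+3r\,2^{-l_0}\le\frac\eta2+\frac\eta2.\qquad∎$$

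## Appendix B. Proof of Theorem 3

We use two elementary observations.

First, if $q\ge16\log N$, then $\mathbb R^q$ contains $N$ unit vectors whose pairwise inner products have absolute value at most $1/2$. Indeed, two independent normalized sign vectors violate this condition with probability at most $2e^{-q/8}$, and a union bound applies. We call such a family *nearly orthogonal*.

Second, suppose that each observation consists of a uniform type $j\in\{1,\dots,N\}$ and an independent uniform sign $\sigma$. Its feature is $x^{(j)}$ and its cost is $\sigma c^{(j)}$. Suppose also that, for each $z\in\{0,1\}^N$, some $f_z\in\mathcal H$ satisfies
$$\nu_S(f_z(x^{(j)}))\ge\gamma,\qquad(c^{(j)})^Tw^*(f_z(x^{(j)}))=z_j\qquad\text{for all }j.$$
The hard-margin loss of $f_z$ then equals its SPO loss, which is $\sigma z_j$ plus a term independent of $z$. Let $Y_j$ be the sum of the signs observed with type $j$. Maximizing over $z$ gives $\Gamma(\gamma)\ge\frac1{2n}\sum_j\mathbb E|Y_j|$.

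With $\theta=n/N$, we have $\mathbb EY_j^2=\theta$ and $\mathbb EY_j^4\le\theta+3\theta^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\theta/\sqrt{1+3\theta}\ge\frac12\min\{\theta,\sqrt\theta\}$. Hence
$$\Gamma(\gamma)\ge\tfrac14\min\big\{1,\sqrt{N/n}\big\}.\tag{10}$$

*Part (a).* Choose unit vectors $a_z$, $z\in\{0,1\}^s$, either orthonormal in $\mathbb R^{2^s}$ or nearly orthogonal in $\mathbb R^{12s}$. Let $S$ be the convex hull of the points $v_z=(a_z,z/\sqrt s)$. In the first case $S$ is a simplex. In both cases it has at most $2^s$ vertices, so $\kappa\le\sqrt{2\log2^{s+1}}\le\sqrt{3s}$.

Put $y_z=-3\gamma(a_z,0)$. For $z'\ne z$, the number $b=1-a_z^Ta_{z'}$ is at least $1/2$, and
$$\frac{y_z^T(v_{z'}-v_z)}{\|v_{z'}-v_z\|}\ge\frac{3\gamma b}{\sqrt{2b+1}}\ge\gamma.$$
Thus $y_z$ produces the decision $v_z$ with margin at least $\gamma$.

Let $p=\lfloor\beta^2/(9\gamma^2)\rfloor\ge\beta^2/(18\gamma^2)$. Use the $ps$ types $(i,j)$, with feature $e_i\in\mathbb R^p$ and cost $\pm\sqrt s\,(0,e_j)$. Then $\omega=1$. Every matrix whose $p$ columns are chosen among the $y_z$ has Frobenius norm at most $\beta$, and these matrices realize all $2^{ps}$ patterns. Apply (10) with $N=ps$, and note that $4\sqrt{18}<17$.

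*Part (b).* Choose nearly orthogonal families $a_z\in\mathbb R^{12s}$, $z\in\{0,1\}^s$, and $x^{(1)},\dots,x^{(s)}\in\mathbb R^p$. The unit vectors $y_{z,j}=a_z\otimes x^{(j)}$ are also nearly orthogonal. Put $w_{z,j}=(y_{z,j},z_j)\in\mathbb R^d$, and let $S$ be the intersection of the balls of radius $2$ centered at the points $(-y_{z,j},z_j)$.

The point $w_{z,j}$ lies on the boundary of its own ball. It lies in every other ball, because $\|y_{z,j}+y_{z',j'}\|^2+1\le4$ for $(z',j')\ne(z,j)$. It is therefore the unique minimizer of $-(y_{z,j},0)^Tw$ over $S$.

An intersection of balls of radius $2$ is $\frac12$-strongly convex. Every nonzero cost vector then has a unique minimizer, so $\nu_S(y)=\|y\|$.

Use $s$ types, with features $x^{(j)}$ and costs $\pm(0,1)$. Then $\omega\le\operatorname{diam}(S)\le4$. The linear map $f_z(x)=-\gamma(a_z\otimes x,0)$ has Frobenius norm $\gamma\sqrt p=\beta$. At $x^{(j)}$ it has margin $\gamma$ and produces a decision with last coordinate $z_j$. Thus (10) holds with $N=s$. Finally,
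$$\sqrt s=\frac{\beta}{\gamma}\cdot\frac{\sqrt{(d-1)/12}}{p}\qquad\text{and}\qquad p=O(\log d),$$
which gives the stated bound. ∎
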